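# A Short Proof that Privacy Amplification Persists under Unlimited Synthetic Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *privacy amplification by synthetic data release* for linear generators. Pierquin et al. (2026) proved that amplification survives the release of arbitrarily many records. They bound the Fisher information of non-central Wishart distributions through Hermite expansions, then derive a local and a global Rényi guarantee by two separate arguments. We give a shorter proof. One integration by parts writes the score as the conditional expectation of an explicit quadratic polynomial, and the variance of this polynomial gives their Fisher information bound with the same constant. Its moment generating function gives a single non-asymptotic inequality that implies both Rényi guarantees. This inequality also shows that *amplification is strict at every sensitivity and every finite Rényi order*, with rate $O(1/d)$ in the model width $d\ge2$.

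## 1 Introduction

Differential privacy (Dwork and Roth, 2014) is preserved by post-processing, so records sampled from a private generative model are at least as private as the model. They can be more private if the model and its latent inputs stay hidden. Pierquin et al. (2025) proved this for a linear generator that releases few records relative to its width.

Pierquin et al. (2026) removed the restriction on the number of records. Their proof has two stages. The first bounds a Fisher information. It starts from a variational formula and expands an arbitrary test function in Hermite polynomials. It then relates the first two coefficients by differentiating along rotations, and sums these relations over a basis of skew-symmetric matrices. The second stage passes to Rényi divergences, using a second-order expansion for small sensitivity and a separate criterion for general sensitivity. Both require a regularity analysis of the likelihood ratios. The general criterion loses a square root, and the authors ask whether the local rate holds globally.

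This paper shortens both stages. Our contributions are the following.

- We **replace the Hermite analysis by one explicit polynomial**, found by a single integration by parts. The Fisher information bound then follows from Jensen's inequality.
- We **replace the two passages to Rényi divergences by one**. It differentiates only a Gaussian density, so no regularity analysis is needed.
- The resulting inequality **implies both earlier guarantees for all parameter values**, and attains the local rate $O(1/d)$ globally.

Complete proofs are in the Appendix. They use no result of the earlier papers.

## 2 Setting and Overview of the Results

**Rényi differential privacy.** For $\alpha>1$, let
$$D_\alpha(P,P')=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dP'}\Big)^\alpha dP'.$$
We use the same notation for random variables and their laws. A mechanism is $(\alpha,\varepsilon)$-RDP if this divergence is at most $\varepsilon$ between its outputs on any two adjacent datasets (Mironov, 2017). We use two standard facts (van Erven and Harremoës, 2014). Applying one Markov kernel to both laws cannot increase $D_\alpha$ (post-processing), and $D_\alpha(\mathcal N(v,I),\mathcal N(w,I))=\alpha\|v-w\|^2/2$.

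**The setting.** Throughout, $d\ge2$, $k\ge1$ and $m=d-1$. Matrices carry the Frobenius inner product and norm. Two adjacent datasets give parameters $v\neq w$ in $\mathbb R^{d\times k}$, privatized as $V=v+N$ and $W=w+N$. The release is $ZV$ or $ZW$. Here $N\in\mathbb R^{d\times k}$ and $Z\in\mathbb R^{n_{\rm syn}\times d}$ are independent, with i.i.d. standard normal entries. Other noise levels reduce to this case by scaling. Put
$$\Delta=\|v-w\|,\qquad R=\max\{\|v\|,\|w\|\},$$
so that releasing the model costs $D_\alpha(V,W)=\alpha\Delta^2/2$.

Let $P_\theta$ be the law of the Gram matrix $Y_\theta=(\theta+N)^\top(\theta+N)$. Since $P_\theta$ is the image of a Gaussian law,
$$\frac{dP_{\theta+tH}}{dP_\theta}(Y_\theta)=\mathbb E\big[e^{t\langle H,N\rangle-t^2\|H\|^2/2}\mid Y_\theta\big].$$
Differentiating in $L^2$ at $t=0$ gives the score and the Fisher information in the direction $H$:
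$$S_{\theta,H}=\mathbb E[\langle H,N\rangle\mid Y_\theta],\qquad I(\theta)[H]=\mathbb E\,S_{\theta,H}^2.$$

**Summary of the main result.** Let $\eta_0=2R^2/(2R^2+d-1)$. The main result of Pierquin et al. (2026, Theorems 5.1–5.3) consists of a Fisher information bound, a local guarantee and a global guarantee:
$$I(\theta)[H]\le\frac{2\|\theta\|^2}{2\|\theta\|^2+d-1}\|H\|^2,\tag{F}$$
$$\frac{D_\alpha(V^\top V,W^\top W)}{D_\alpha(V,W)}\le\eta_0+o(1)\qquad(\Delta\to0),\tag{L}$$
$$D_\alpha(V^\top V,W^\top W)\le\frac1{\alpha-1}\log\left(1+2\alpha\sqrt{\eta_0}\;\frac{e^{(\alpha-1)(2\alpha-1)\Delta^2/2}-1}{(\alpha-1)(2\alpha-1)\Delta}\right).\tag{G}$$
We prove (F) directly. We obtain (L) and (G) from the stronger inequality
$$\boxed{\;D_\alpha(V^\top V,W^\top W)\le\eta_\alpha\,D_\alpha(V,W),\qquad \eta_\alpha=\frac{2R(R+\alpha\Delta)}{2R(R+\alpha\Delta)+d-1}<1.\;}$$

## 3 Relationship between scores and Rényi divergences

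Fisher information records only the variance of the score. A bound on the exponential moments of the score controls the Rényi divergence at any distance.

**Proposition 3.1** (Bounding Rényi divergences through the score). *Let $H=v-w$ and $S_t=S_{w+tH,H}$. Suppose that $\log\mathbb E\,e^{pS_t}\le\kappa p^2/2$ for all $t\in[0,1]$ and $p\in(0,\alpha]$. Then*
$$D_\alpha(P_v,P_w)\le\alpha\kappa/2.$$

The proof, in Appendix A, moves the parameter from $w$ to $v$ while lowering an exponent from $\alpha$ to $\alpha-1$. Differentiating a norm in its exponent goes back to Gross (1975). Doing so along a path is a standard route to Harnack inequalities (Arnaudon et al., 2009), which are dual to Rényi bounds (see Altschuler and Chewi, 2023). The endpoints of the interpolation are the two terms in the variational formula of Birrell et al. (2021).

## 4 From Outputs to a Quadratic Form

Given $V$, the rows of $ZV$ are i.i.d. with law $\mathcal N(0,V^\top V)$. The release is therefore a post-processing of $V^\top V$, and
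$$D_\alpha(ZV,ZW)\le D_\alpha(V^\top V,W^\top W)=D_\alpha(P_v,P_w)\tag{1}$$
for every $n_{\rm syn}\le\infty$. For $n_{\rm syn}=\infty$ there is equality, because the law of large numbers recovers $V^\top V$ from the release. This reduction is due to Pierquin et al. (2026). An equivalent mechanism, Gaussian noise followed by a random orthogonal matrix, was studied by Ding et al. (2022). They give $(\varepsilon,\delta)$ guarantees when one row changes and $d>k$.

It remains to understand the score. Fix $\theta,H\in\mathbb R^{d\times k}$, and for $n\in\mathbb R^{d\times k}$ define
$$A(n)=nH^\top-Hn^\top,\qquad q(n)=\langle n,A(n)\theta\rangle,\qquad Q=q(N)-\mathbb E\,q(N).$$

**Lemma 4.1** (Representation of the score). *We have $\mathbb E[Q\mid Y_\theta]=m\,S_{\theta,H}$. Hence, for every real $s$,*
$$S_{\theta,H}=\mathbb E[T_s\mid Y_\theta],\qquad\text{where}\quad T_s=s\langle H,N\rangle+\frac{1-s}{m}\,Q.$$

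The matrix $A(n)$ is skew-symmetric, so the Gram matrix is constant along the vector field $A(n)(\theta+n)$. The lemma is Gaussian integration by parts (Stein, 1981) along this field. For $k=1$ it amounts to a Stein identity for the von Mises–Fisher distribution (see Fischer et al., 2024). Using such identities to reduce variance is the method of control variates (see Oates et al., 2017).

**Lemma 4.2** (Size of the quadratic form). *We can write $Q=\sum_i\mu_i(G_i^2-1)$, where the $G_i$ are independent standard normal variables and*
$$\max_i|\mu_i|\le\|\theta\|\|H\|,\qquad\sum_i\mu_i^2\le m\|\theta\|^2\|H\|^2.$$

The two lemmas, proved in Appendix B, explain the amplification. The variables $\langle H,N\rangle$ and $Q/m$ have the same conditional mean given the Gram matrix, but the second has variance $O(1/d)$.

## 5 Privacy Amplification for Linear Generators

By Jensen's inequality, every convex function of the score has expectation at most that of the same function of $T_s$. The square gives the Fisher information bound.

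**Theorem 5.1** (Fisher information bound). *Inequality (F) holds for all $\theta,H\in\mathbb R^{d\times k}$.*

This argument is dual to that of Pierquin et al. (2026) and uses the same rotational symmetry. They constrain the Hermite coefficients of every function of $Y_\theta$, whereas here it suffices to compute the variance of one polynomial. The explicit polynomial also lets us replace the square by an exponential and apply Proposition 3.1.

**Theorem 5.2** (Privacy amplification under unlimited release). *For every $\alpha>1$ and every $n_{\rm syn}\le\infty$,*
$$D_\alpha(ZV,ZW)\le D_\alpha(V^\top V,W^\top W)\le\eta_\alpha\,\frac{\alpha\Delta^2}{2}.$$

The right side increases with $R$ and $\Delta$, so uniform bounds on these two quantities give an RDP guarantee. It is always below the cost of releasing the model. For fixed $R,\Delta,\alpha$ it is $O(d^{-1})$, while the right side of (G) has order $d^{-1/2}$.

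**Corollary 5.3** (The earlier guarantees). *Inequality (L) holds with $\alpha\Delta/\sqrt{2(d-1)}$ in place of $o(1)$, and (G) holds for all parameter values.*

The theorems are proved in Appendix C. The corollary only compares explicit functions, and is checked in Appendix D.

## 6 Conclusion and limitations

Amplification under unlimited release follows from one integration by parts and the moments of a Gaussian quadratic form. The same argument covers small and large sensitivities, and so recovers the local rate globally, as Pierquin et al. (2026) asked.

We do not claim that the term $\alpha\Delta$ in $\eta_\alpha$ is optimal. Like the earlier proof, this one needs a linear generator, Gaussian latent inputs and isotropic Gaussian output perturbation. It gives no guarantee for nonlinear generators.

# Appendix

## A Proof of Proposition 3.1

Write $Y_t=Y_{w+tH}$ and $p=\alpha-t$. For a bounded measurable function $\phi$, set
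$$M(t)=\mathbb E\,e^{p\phi(Y_t)},\qquad\Phi(t)=\frac{\log M(t)}p,\qquad g=\frac{e^{p\phi(Y_t)}}{M(t)}.$$
Write $M(t)$ as an integral against the density of $\mathcal N(w+tH,I)$. Differentiating this density and the exponent gives $M'/M=\mathbb E[g(\langle H,N\rangle-\phi(Y_t))]$. Since $g$ is a function of $Y_t$, we may replace $\langle H,N\rangle$ by $S_t$. Jensen's inequality for the probability density $g$ then gives
$$p^2\Phi'(t)=\log M+p\frac{M'}M=\mathbb E\Big[g\log\frac{e^{pS_t}}g\Big]\le\log\mathbb E\,e^{pS_t}\le\frac{\kappa p^2}2.$$
Thus $\Phi(1)-\Phi(0)\le\kappa/2$, that is,
$$\frac1{\alpha-1}\log\int e^{(\alpha-1)\phi}\,dP_v-\frac1\alpha\log\int e^{\alpha\phi}\,dP_w\le\frac\kappa2.$$

Let $r=dP_v/dP_w$ and $D=D_\alpha(P_v,P_w)$, which is finite by post-processing. Take $\phi$ to be $\log r$ truncated to $[-j,j]$, and let $j\to\infty$. The integrands are dominated by $1+r^{\alpha-1}$ and $1+r^\alpha$, so both integrals tend to $e^{(\alpha-1)D}$. The left side therefore tends to $D/\alpha$. ∎

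## B The quadratic form

For $a\in\mathbb R^{d\times k}$, consider the linear map $n\mapsto A(n)a=nH^\top a-Hn^\top a$. In the basis of matrix units, its trace is
$$\sum_{i=1}^d\sum_{j=1}^k\big((H^\top a)_{jj}-H_{ij}a_{ij}\big)=m\langle H,a\rangle.\tag{2}$$
In particular, $\mathbb E\,q(N)=m\langle H,\theta\rangle$.

### B.1 Proof of Lemma 4.1

Write $x=\theta+n$ and $\xi(n)=A(n)x$. Since $A(n)$ is skew-symmetric,
$$x^\top\xi+\xi^\top x=0,\qquad\langle n,\xi\rangle=q(n),\qquad\operatorname{div}\xi=m\langle H,x\rangle.$$
For the divergence, differentiating the factor $A(n)$ gives (2) with $a=x$, and differentiating the factor $x$ gives $k\operatorname{tr}A(n)=0$.

Let $f(n)=\phi(x^\top x)$, with $\phi$ smooth and compactly supported. Then $f$ has compact support, and the first identity gives $\langle\nabla f,\xi\rangle=0$. Gaussian integration by parts, $\mathbb E\langle N,(f\xi)(N)\rangle=\mathbb E\operatorname{div}(f\xi)(N)$, therefore reads
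$$\mathbb E[\phi(Y_\theta)\,q(N)]=m\,\mathbb E[\phi(Y_\theta)\langle H,\theta+N\rangle].$$
As $\phi$ is arbitrary, $\mathbb E[q(N)\mid Y_\theta]=m\langle H,\theta\rangle+mS_{\theta,H}$. Subtracting $\mathbb E\,q(N)$ gives the claim. ∎

### B.2 Proof of Lemma 4.2

Put $a\wedge b=(ab^\top-ba^\top)/\sqrt2$. For vectors, $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$. For matrices with columns $a_j,b_j$ we get, as in Pierquin et al. (2026),
$$\|a\wedge b\|=\Big\|\sum_ja_j\wedge b_j\Big\|\le\sum_j\|a_j\|\|b_j\|\le\|a\|\|b\|.$$
By skew-symmetry of $A(n)$,
$$\langle n,A(n)a\rangle=\langle na^\top,A(n)\rangle=\langle n\wedge a,\,n\wedge H\rangle.\tag{3}$$

Let $(e_i)$ be an orthonormal basis of $\mathbb R^{d\times k}$ that diagonalizes $q$. Then $Q=\sum_i\mu_i(G_i^2-1)$ with $G_i=\langle e_i,N\rangle$ and $\mu_i=q(e_i)$. By (3) with $a=\theta$,
$$|\mu_i|\le\|\theta\|\,\|e_i\wedge H\|\le\|\theta\|\|H\|.$$
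By (3) and (2) with $a=H$, we have $\sum_i\|e_i\wedge H\|^2=m\|H\|^2$. This gives the bound on $\sum_i\mu_i^2$. ∎

## C Privacy amplification

### C.1 Proof of Theorem 5.1

The variable $\langle H,N\rangle$ is odd in $N$ and $Q$ is even, so they are orthogonal. Also $\mathbb E\,Q^2=2\sum_i\mu_i^2$. By Lemmas 4.1 and 4.2,
$$I(\theta)[H]\le\mathbb E\,T_s^2\le\Big(s^2+(1-s)^2\,\frac{2\|\theta\|^2}m\Big)\|H\|^2.$$
For $s=2\|\theta\|^2/(2\|\theta\|^2+m)$, the right side equals $s\|H\|^2$. ∎

### C.2 Proof of Theorem 5.2

The first inequality is (1). For the second, we begin by aligning $v$ with $w$. Take a singular value decomposition $vw^\top=U_1\Sigma U_2^\top$ and replace $v$ by $U_2U_1^\top v$. This preserves $P_v$ and $\|v\|$, and makes $vw^\top$ symmetric. It also changes $\langle v,w\rangle$ to $\operatorname{tr}\Sigma$, which is at least as large. Keeping the original value of $\Delta$, we therefore have $\|H\|\le\Delta$ for $H=v-w$.

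Let $\theta=w+tH$ with $t\in[0,1]$, so that $\|\theta\|\le R$. We have $H\wedge H=0$ and $H\wedge\theta=v\wedge w=0$. By (3), $q(n)$ depends only on the component of $n$ orthogonal to $H$. Hence $Q$ and $\langle H,N\rangle$ are independent.

Apply Lemma 4.1 with $s=\eta_\alpha$. Then $T_s=\eta_\alpha\langle H,N\rangle+\lambda Q$, where
$$\lambda=\frac{1-\eta_\alpha}m=\frac1{2R^2+2\alpha R\Delta+m},\qquad 1-2\alpha\lambda R\Delta=\lambda(2R^2+m)>0.$$
For $G$ standard normal and $|x|<1/2$, we have the usual estimate (cf. Laurent and Massart, 2000)
$$\log\mathbb E\,e^{x(G^2-1)}=-x-\tfrac12\log(1-2x)=\sum_{j\ge2}\frac{(2x)^j}{2j}\le\frac{x^2}{1-2|x|}.$$
For $0<p\le\alpha$, use it with $x=p\lambda\mu_i$, where $|x|\le\alpha\lambda R\Delta$ by Lemma 4.2. Jensen's inequality, independence and the bound $\sum_i\mu_i^2\le mR^2\Delta^2$ give
$$\log\mathbb E\,e^{pS_{\theta,H}}\le\log\mathbb E\,e^{pT_s}\le\frac{p^2\eta_\alpha^2\Delta^2}2+\frac{p^2\lambda^2mR^2\Delta^2}{1-2\alpha\lambda R\Delta}=\frac{p^2\Delta^2}2\big(\eta_\alpha^2+(1-\eta_\alpha)\eta_0\big).$$
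Since $\eta_0\le\eta_\alpha<1$, the last factor is at most $\eta_\alpha$. Proposition 3.1 with $\kappa=\eta_\alpha\Delta^2$ completes the proof. ∎

## D Comparison with the bounds of Pierquin et al. (2026)

We prove Corollary 5.3.

**The local guarantee.** Since $2R^2+m\ge2R\sqrt{2m}$,
$$\eta_\alpha\le\eta_0+\frac{2\alpha R\Delta}{2R^2+m}\le\eta_0+\frac{\alpha\Delta}{\sqrt{2m}}.$$
With Theorem 5.2, this gives (L).

**The global guarantee.** Put $u=(\alpha-1)\Delta$, $y=u^2/2$ and $z=R+\alpha\Delta$. Since $\Delta\le2R$, we have $0\le z-u\le3R$, and so $z^2\le u^2+6Rz$. Comparing numerator and denominator term by term, and using $m\ge1$,
$$\frac{\eta_\alpha^2}{\eta_0}=\frac{4R^2z^2+2mz^2}{(2Rz+m)^2}\le\frac{4R^2z^2+12mRz+2mu^2}{4R^2z^2+4mRz+m^2}\le\max\{3,2u^2\}.$$
Because $2+y\ge\sqrt{8y}$ and $2+y^2/2\ge2y$, it follows that
$$\frac{u\,\eta_\alpha}{\sqrt{\eta_0}}\le\max\{\sqrt{6y},\sqrt8\,y\}\le2+y+\frac{y^2}2\le1+e^y.\tag{4}$$

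The function $\psi(x)=(e^x-1)/x=\int_0^1e^{tx}dt$ is increasing and log-convex. Set $b=\alpha\Delta u/2$. As $b\ge y$, log-convexity gives
$$\frac{\psi(b+y)}{\psi(b)}\ge\frac{\psi(2y)}{\psi(y)}=\frac{1+e^y}2.\tag{5}$$
Theorem 5.2 says that $(\alpha-1)D_\alpha(P_v,P_w)\le\eta_\alpha b$. By (4) and (5),
$$e^{(\alpha-1)D_\alpha(P_v,P_w)}-1\le\eta_\alpha b\,\psi(b)\le\alpha\Delta\sqrt{\eta_0}\;\frac{1+e^y}2\,\psi(b)\le\alpha\Delta\sqrt{\eta_0}\;\psi(b+y).$$
Since $b+y=(\alpha-1)(2\alpha-1)\Delta^2/2$, this is (G). ∎
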